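# Directed Steiner Networks with Arbitrary Requirements: An $O(n)$ Approximation and a Conditional $n^{1-\epsilon}$ Lower Bound for Multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Directed Steiner network problem we are given a weighted directed multigraph on $n$ vertices and a requirement $r_{ij}$ for each of $k$ pairs $(i,j)$. We seek a cheapest subgraph with $r_{ij}$ edge disjoint paths from $i$ to $j$ for every pair. The undirected problem has a 2-approximation, and the directed problem with unit requirements has an $O(n^{2/3+\epsilon})$-approximation. For arbitrary requirements, the only ratio we know of in the literature is the trivial $k=O(n^2)$.

We determine the exponent of the general problem, subject to an average-case assumption. Randomized rounding achieves the ratio $O(n)$. Our main result is that no polynomial time algorithm achieves $n^{1-\epsilon}$, provided that planted and random 2-CSPs cannot be distinguished below the log-density threshold. Unconditionally, the standard linear relaxation has integrality gap at least $n^{1-\epsilon}$. Both lower bounds use parallel edges. For simple graphs with a single source, we prove hardness $n^{1/2-\epsilon}$ under the Dense versus Random conjecture.

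## 1 Introduction

An instance of the Directed Steiner network problem consists of a directed multigraph $G=(V,E)$ with $|V|=n$, nonnegative edge costs, and $k$ ordered pairs $(i,j)$ with integer requirements $r_{ij}$. A solution is a set of edges containing $r_{ij}$ edge disjoint paths from $i$ to $j$ for each pair. The problem is also called directed survivable network design. Its undirected version has a 2-approximation, due to Jain [16].

Charikar, Chekuri, Cheung, Dai, Goel, Guha and Li [6] gave the first non-trivial algorithm for the case $r_{ij}=1$. They ended by noting that even a ratio of $O(n)$ appeared difficult, and that no non-trivial upper bound was known for general requirements. The unit requirement case has advanced considerably since then. Chekuri, Even, Gupta and Segev [8] obtained $O(k^{1/2+\epsilon})$. Feldman, Kortsarz and Nutov [14] obtained the first ratio sublinear in $n$, and Berman et al. [4] improved it to $O(n^{2/3+\epsilon})$. For larger requirements there are results in special cases, such as a single source with requirement two [15]. For the general problem the recorded ratio is $k$, obtained by solving each pair separately [18].

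On the negative side, Dodis and Khanna [13] reduced Label Cover to the unit requirement case. This excludes the ratio $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms. Cheriyan, Laekhanukit, Naves and Vetta [9] carried this over to a single source with large requirements. Liao, Chen, Laekhanukit and Zhang [23] proved hardness $\Omega(k/\log k)$ unless $NP=ZPP$, on instances where $k$ is very small compared to $n$. Li and Laekhanukit [22] proved an integrality gap of $\Omega(n^{0.0418})$ already for Directed Steiner tree.

All these bounds are far from linear in $n$. Moreover, the minimization form of Label Cover has an $\tilde O(n^{1/3})$-approximation [7]. Reductions from it that spend a vertex on every label therefore cannot pass the exponent $1/3$.

In this paper we show that the exponent for arbitrary requirements is 1, under an average-case conjecture. The upper bound is the easy half: standard randomized rounding gives the ratio $O(n)$, whatever the requirements are (Theorem 1).

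Our main result is hardness $n^{1-\epsilon}$ for every fixed $\epsilon>0$ (Theorem 2). It holds for acyclic multigraphs with costs 0 and 1, in which the edges of cost 0 leave each pair just one path short. The assumption is that a planted solution of a random 2-CSP cannot be detected below the log-density threshold proposed by Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [12]. Under it, general requirements are polynomially harder than unit requirements. The same multigraphs show unconditionally that the standard relaxation has integrality gap at least $n^{1-\epsilon}$ (Theorem 3).

For simple graphs and a single source, we obtain hardness $n^{1/2-\epsilon}$ from the more familiar Dense versus Random conjecture (Theorem 4). Neither hardness result is an NP-hardness result.

Two ideas drive the reduction. First, each pair tests a long walk of constraints, instead of a single constraint. Second, the flow that a pair is forced to send selects the walk to be tested. This lets nearly $n^2$ tests share one graph on $n$ vertices. We borrow from [9, 23] the device of disabling an edge by forcing a path through it. We also use Beneš networks [3] and dense graphs made of large induced matchings [1].

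Section 2 states the assumptions and proves a bound on the number of paths in random graphs. Section 3 gives the algorithm, and Section 4 gives the main reduction. Section 5 treats the single source and vertex disjoint versions.

## 2 Preliminaries

An edge is *free* if its cost is 0 and *priced* otherwise. We may assume that a solution contains all free edges. Parallel edges are listed individually in the input, and each can be bought once.

For $U\subseteq V$, let $r(U)$ be the largest $r_{ij}$ with $i\in U$ and $j\notin U$, or 0 if there is none. By Menger's theorem, a set of edges is feasible exactly when at least $r(U)$ of them leave every $U$. The *standard relaxation* is

$$\min \sum_e c(e)x_e \quad\text{subject to}\quad \sum_{e\text{ leaves }U}x_e\ge r(U)\ \ (U\subseteq V),\qquad 0\le x_e\le 1 .$$

It can be solved in polynomial time by writing one flow for each pair.

We write $[N]=\{1,\dots,N\}$, and "w.h.p." means with probability $1-o(1)$ as $N\to\infty$. An algorithm *distinguishes* two distributions if, given a sample from either one, it names the right one w.h.p. Algorithms may be randomized. The first assumption is the usual one for Densest $k$-Subgraph [5, 10]. It is a special case of Conjecture 2 in [11], and [11, 17] give evidence for it.

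**Conjecture 1 (Dense versus Random)** *Fix $0<b<a<1$. No polynomial time algorithm distinguishes the random graph $G(N^2,N^{2a-2})$ from the same graph with a copy of $G(N,N^{b-1})$ planted on $N$ random vertices.*

**Definition 1** *A* 2-CSP *of size $N$ has a graph $Q$ on the set $[N]$ of variables, and a relation $R_{qq'}\subseteq[N]\times[N]$ for each edge $qq'$. We write $R_{q'q}$ for its transpose. The* label graph *has vertex set $[N]\times[N]$, and joins $(q,y)$ to $(q',y')$ when $qq'$ is an edge of $Q$ and $(y,y')\in R_{qq'}$.*

*In the* random *2-CSP with parameters $D,\Delta$, the graph $Q$ is $G(N,D/N)$, and each relation contains each pair independently with probability $\Delta/N$. In the* planted *2-CSP we also choose $y^*\in[N]^N$ uniformly, and add $(y^*_q,y^*_{q'})$ to every $R_{qq'}$.*

**Conjecture 2 (Log-density threshold for 2-CSP)** *Fix $0<\alpha<\beta<1$. No polynomial time algorithm distinguishes the random from the planted 2-CSP with $D=N^\alpha$ and $\Delta=N^\beta$.*

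This is our formulation of the threshold proposed in [12], in the case where the alphabet size equals the number of variables. We do not know whether it follows from Conjecture 1. As evidence, we apply the standard low-degree calculation (see [19]). It shows that polynomials of degree $o(N^{\beta-\alpha})$ cannot separate the two distributions. The lemma is not used later.

**Lemma 1** *Let $f$ be a polynomial of degree $W=o(\Delta/D)$ in the indicator variables of the relations, with coefficients depending arbitrarily on $Q$. Then $|E_{\rm planted}f-E_{\rm random}f|\le o(1)\cdot\sqrt{{\rm Var}_{\rm random}f}$.*

**Proof:** Put $p=\Delta/N$. Given $Q$, the products $\chi_A=\prod_{i\in A}(x_i-p)/\sqrt{p(1-p)}$ are orthonormal in the random model. The planted mean of $\chi_A$ is zero unless $A$ comes from a subgraph $F$ of $Q$, without isolated vertices, together with one label for each vertex of $F$.

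If $F$ has $v$ vertices and $m$ edges, there are $N^v$ such sets $A$. Each has mean $N^{-v}((1-p)/p)^{m/2}$. The number of possible $F$ is at most $\frac{N^v}{v!}\binom{2m^2}{m}\le\frac{N^v}{v!}(6m)^m$, and each lies in $Q$ with probability $(D/N)^m$. So the expected sum of the squared means over $1\le|A|\le W$ is at most

$$\sum_{m=1}^{W}\sum_v\frac{1}{v!}\Big(\frac{6mD}{\Delta}\Big)^m=o(1).$$

The claim follows by expanding $f$ in this basis and applying the Cauchy–Schwarz inequality. ■

For the rest of the paper, fix $\alpha\le 1/100$ with $1/\alpha$ an integer, and set

$$D=N^{\alpha},\qquad \Delta=N^{\alpha+\alpha^2/4},\qquad \ell=32/\alpha^2 .$$

Hidden constants may depend on $\alpha$, and $N$ is sufficiently large. An *$\ell$-path* in an undirected graph is a sequence of $\ell+1$ distinct vertices in which consecutive vertices are adjacent.

In both conjectures, the planted structure has $N$ vertices and about $ND^\ell$ such paths. We now show that in the random case even far larger sets contain fewer.

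**Definition 2** *Let $B$ be a graph on $N^2$ vertices with maximum degree at most $2D\Delta/p$. Let $H$ keep each edge of $B$ independently with probability $p$. A vertex set $S$ is* light *if $B[S]$ has maximum degree at most $N^{-20\alpha}/p$.*

**Lemma 2** *W.h.p., for every light $S$, every connected subgraph of $H[S]$ with $v\ge3/\alpha$ vertices has fewer than $6v/5$ edges.*

**Proof:** A violating subgraph has a light vertex set. It contains a spanning tree and $x=\lceil v/5\rceil$ further edges. The graph $B$ has at most $N^24^v(2D\Delta/p)^{v-1}$ trees on $v$ vertices. A light set of $v$ vertices spans at most $vN^{-20\alpha}/p$ edges of $B$. So the expected number of these configurations in $H$ is at most

$$N^24^v(2D\Delta)^{v}\,\frac{(vN^{-20\alpha})^x}{x!}\ \le\ N^2(24D\Delta)^vN^{-4\alpha v}\ \le\ N^{2-\alpha v}.$$

Here we used $v^x/x!\le3^v$ and $24D\Delta\le N^{3\alpha}$. The sum over $v\ge3/\alpha$ is $O(1/N)$. ■

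**Lemma 3** *W.h.p., for every light $S$, the graph $H[S]$ has at most $D^\ell/N$ $\ell$-paths.*

**Proof:** We may assume the conclusion of Lemma 2. By the Chernoff bound we may also assume that $H$ has maximum degree at most $4D\Delta$. Every nonempty subgraph of $H[S]$ then contains one of the following *pieces*:

1. a vertex of degree at most one;
2. two adjacent vertices, both of degree two;
3. a component with fewer than $3/\alpha$ vertices.

Otherwise, take a component with $v$ vertices and $m$ edges, of which $v_2$ vertices have degree two. These vertices are independent, so $m\ge2v_2$. All other degrees are at least three, so $2m\ge3v-v_2$. Hence $m\ge6v/5$, contradicting Lemma 2.

Delete pieces from $H[S]$ one at a time until nothing is left. The *rank* of a vertex is the time at which it is deleted. Put $c=3/\alpha$. Each vertex has at most $c$ neighbors of equal or higher rank, and at most one neighbor of strictly higher rank.

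Call a step of a path *up*, *down* or *level* according to the change in rank. We fix one of the $3^\ell$ patterns of steps and count the paths with that pattern. A *valley* is a down step, followed by a possibly empty run of level steps, followed by an up step. No vertex has two neighbors of higher rank, so every valley contains a level step. If the pattern has $\nu$ valleys, it therefore has at most $\ell-\nu$ up and down steps in total.

*Case $\nu>\alpha\ell/4$.* Reversing the paths if necessary, assume that there are at most $(\ell-\nu)/2$ down steps. A down step can be taken in at most $4D\Delta$ ways, and any other step in at most $c$ ways. The number of paths is at most

$$N^2c^\ell(4D\Delta)^{(\ell-\nu)/2}=O\big(N^{2+\alpha\ell(1+\alpha/8)(1-\alpha/4)}\big)=O\big(N^{2+\alpha\ell-\alpha^2\ell/8}\big)=O(N^{\alpha\ell-2}).$$

*Case $\nu\le\alpha\ell/4$.* Mark the two ends of the path, and mark the vertex just after the down step of each valley. Between consecutive marks no down step precedes an up step, since that would create another mark between them. Each such segment is thus a run without down steps followed by a run without up steps. Traversing each run from its marked end leaves at most $c$ choices per step. The number of paths is at most

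$$N^{2(\nu+2)}c^\ell=O(N^{\alpha\ell/2+4})=O(N^{\alpha\ell-2}).$$

Summing over the patterns gives $O(D^\ell/N^2)\le D^\ell/N$. ■

## 3 An O(n) Approximation

A graph has only $2^n$ cuts, however many edges and pairs it has. Scaling a fractional solution by $O(n)$ is therefore enough for a union bound. This is ordinary randomized rounding [24], and a similar union bound is used in [4]. We include it because it is the bound that Section 4 matches.

> 1. Compute an optimal solution $x$ of the standard relaxation, of value $LP$. Let $\lambda=8(n+2)$.
> 2. Buy each edge $e$ independently with probability $\min\{1,\lambda x_e\}$.
> 3. If the result is feasible and costs at most $2\lambda\cdot LP$, return it. Otherwise discard it and repeat step 2.
>
> Figure 1: The rounding algorithm

**Theorem 1** *For arbitrary requirements, the algorithm of Figure 1 runs in expected polynomial time and returns a solution of cost at most $16(n+2)\cdot LP$.*

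**Proof:** Fix $U\subseteq V$. Let $r'$ be $r(U)$ minus the number of edges leaving $U$ with $\lambda x_e\ge1$. These edges are always bought, so we may suppose $r'\ge1$.

Since $x\le1$, the other edges leaving $U$ have total value at least $r'$. The number $Z$ of them that we buy has mean $\mu\ge\lambda r'$. By the Chernoff bound,

$$\Pr[Z<r']\le\Pr[Z\le\mu/2]\le\exp(-\mu/8)\le\exp(-n-2).$$

So some cut is violated with probability less than $1/4$. By Markov's inequality, the cost exceeds $2\lambda\cdot LP$ with probability at most $1/2$. Each trial therefore succeeds with probability at least $1/4$. ■

## 4 Hardness of the Directed Steiner Network Problem

We first outline the reduction. Starting from a 2-CSP, we create priced edges for each of the $N^2$ pairs (variable, label). Each source-sink pair will demand that one walk in $Q$ can be labeled consistently with labels that have been bought. A satisfying assignment meets all these demands at cost $O(N)$. In the random case, Lemma 3 will force the cost up to nearly $N^2$.

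The gap is then nearly $N$, so the graph must have only about $N$ vertices. We cannot afford a vertex for each label, or a terminal for each of the roughly $N^2$ walks that are needed. We pack the labels into the edges of a dense graph, one induced matching per variable. We represent all the relations by one programmable network. Finally, the sink chooses a family of disjoint walks, and the source chooses one of them by naming its first vertex.

Call a 2-CSP *regular* if all degrees of $Q$ lie in $[D/2,2D]$, and in every relation every label on either side has between $\Delta/2$ and $2\Delta$ partners. Regularity is easy to check, and the random 2-CSP is regular w.h.p. The reduction is defined for regular instances.

### 4.1 The walks

**Definition 3** *A* labeling *of a walk $(q_0,\dots,q_\ell)$ in $Q$ is a sequence $y_0,\dots,y_\ell$ with $(y_{j-1},y_j)\in R_{q_{j-1}q_j}$ for $1\le j\le\ell$. A set $S\subseteq[N]\times[N]$* supports *the walk if some labeling has $(q_j,y_j)\in S$ for all $j$.*

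We choose families of walks $\mathcal W_1,\dots,\mathcal W_N$ independently. For each family, draw $T=\lfloor N/(40(\ell+1))\rfloor$ independent simple random walks of length $\ell$ in $Q$, each with a uniform starting vertex. Keep a walk unless, for some $j$, its $j$th vertex equals the $j$th vertex of an earlier draw for the same family. Thus two walks in one family differ in every position.

**Lemma 4** *For the random 2-CSP, w.h.p. no set $S$ with $|S|\le N^{2-24\alpha}$ supports all the walks of $\mathcal W_1\cup\dots\cup\mathcal W_N$.*

**Proof:** Condition on a graph $Q$ with degrees in $[D/2,2D]$. The label graph $H$ is as in Definition 2, where $p=\Delta/N$ and $B$ joins all labels of adjacent variables. A set with at most $N^{1-23\alpha}$ labels per variable is light, because $2D\Delta N^{-23\alpha}\le N^{-20\alpha}$. Fix a regular instance for which the conclusion of Lemma 3 holds.

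The measure $2\deg(q)/(DN)$ is invariant under a step of the random walk, and it lies between $1/N$ and $4/N$. So at every position the walk is at any given variable with probability at most $4/N$. Given the earlier draws, a new draw is therefore discarded with probability at most $4(\ell+1)T/N\le1/10$.

Now fix $S$. Call a variable *heavy* if it has more than $N^{1-23\alpha}$ labels in $S$. There are at most $N^{1-\alpha}$ heavy variables, so a random walk meets one with probability $o(1)$. It repeats a vertex with probability at most $2\ell^2/D=o(1)$.

Any other walk supported by $S$ is the projection of an $\ell$-path of $H$ inside the light set obtained from $S$ by dropping the heavy variables. By Lemma 3 there are at most $D^\ell/N$ such walks. Each is drawn with probability at most $N^{-1}(2/D)^\ell$. Altogether, a random walk is supported by $S$ with probability $o(1)$, uniformly in $S$.

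Hence each draw, given the earlier ones, is both kept and unsupported with probability at least $1/2$. The set $S$ supports all kept walks with probability at most $2^{-NT}=2^{-\Omega(N^2)}$. There are only $2^{o(N^2)}$ choices of $S$. ■

### 4.2 The test network

Dense graphs made of large induced matchings were constructed by Alon, Moitra and Sudakov [1]. The weaker statement that we need follows from the sphere argument of Behrend [2].

**Lemma 5** *One can construct in polynomial time a bipartite graph $\Gamma$ on $O(N^{1+\alpha})$ vertices whose edge set is a disjoint union of induced matchings $M_1,\dots,M_N$, each with $N$ edges.*

**Proof:** Let $d=2+2/\alpha$, and let $w$ be the least integer with $w^{d-2}\ge dN$. Inner products of vectors in $[w]^d$ take at most $dw^2$ values. So $[w]^d$ contains $N$ distinct vectors $c_1,\dots,c_N$ of equal norm. For each $q$ it also contains a set $P_q$ of $N$ vectors $x$ on which $\langle x,c_q\rangle$ is constant.

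Let each side of $\Gamma$ be a copy of $[2w]^d$, which has $O(N^{1+\alpha})$ elements. Put $M_q=\{(x,x+c_q):x\in P_q\}$. Suppose an edge $(x,x+c_{q'})$ has both ends on $M_q$. Taking inner products with $c_q$ gives $\langle c_{q'},c_q\rangle=\|c_q\|^2$. The two norms are equal, so $q'=q$. ■

We also use the Beneš network [3, 21]. For $P$ a power of two, this is an acyclic digraph of size $O(P\log P)$ with $P$ inputs and $P$ outputs. Every bijection from inputs to outputs is realized by vertex disjoint paths, which can be found in polynomial time.

The *test network* has a start vertex $a$, an end vertex $z$, and copies $\Gamma_0,\dots,\Gamma_\ell$ of $\Gamma$. The edges of $\Gamma_j$ are directed from its left side $A_j$ to its right side $A'_j$. We name the edges of $M_q$ in $\Gamma_j$ as $[q,y]_j$ for $y\in[N]$. These edges have cost 1. All other edges in the reduction are free.

For $1\le j\le\ell$, *stage $j$* consists of a Beneš network and edges attaching it to $A'_{j-1}$ and $A_j$. Every vertex of $A'_{j-1}$ has edges to $\lceil2\Delta\rceil$ inputs of its own. Every vertex of $A_j$ has edges from $\lceil2\Delta\rceil$ outputs of its own. Stage 1 also contains edges from $a$ to all of $A_0$, and stage $\ell$ also contains edges from all of $A'_\ell$ to $z$.

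Replace every edge of every stage by a path of three edges, and call the middle edge a *switch*. Within the test network, a switch is the only edge leaving its tail and the only edge entering its head. The test network is acyclic and has $O(N^{1+\alpha}\Delta\log N)$ vertices.

An *arc* is an edge of $Q$ with one of its two orientations. For each stage $j$ and arc $e=(q,q')$, we define a setting of the switches of stage $j$:

- For every $(y,y')\in R_{qq'}$, choose a path through stage $j$ from the head of $[q,y]_{j-1}$ to the tail of $[q',y']_j$. By regularity, each vertex is an end of at most $2\Delta$ of these paths. We can therefore choose them internally vertex disjoint. Their switches are *open*.
- If $j=1$, also open the switches leading from $a$ to the tails of $M_q$ in $\Gamma_0$.
- If $j=\ell$, also open the switches leading from the heads of $M_{q'}$ in $\Gamma_\ell$ to $z$.

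All other switches of the stage are *closed*, and we denote their set by $C_j(e)$. A walk $(q_0,\dots,q_\ell)$ sets each stage $j$ according to its $j$th arc $e_j=(q_{j-1},q_j)$. An *open path* is a path from $a$ to $z$ in the test network that avoids the closed switches.

**Lemma 6** *Under the setting given by a walk $(q_0,\dots,q_\ell)$, the sequences of priced edges on open paths are exactly the sequences $[q_0,y_0]_0,\dots,[q_\ell,y_\ell]_\ell$ for which $y_0,\dots,y_\ell$ is a labeling of the walk.*

**Proof:** An open path enters $\Gamma_j$ at a tail of $M_{q_j}$ and leaves it from a head of $M_{q_j}$. The matching is induced, so the path uses some edge $[q_j,y_j]_j$. The chosen paths of stage $j$ are internally disjoint, so the open path follows one of them. Hence $(y_{j-1},y_j)\in R_{q_{j-1}q_j}$. Conversely, every labeling gives an open path by construction. ■

### 4.3 Setting the switches

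Let $m$ be the largest number of switches in a stage, and let $L=\ell m$. A *bundle* is a set of $L$ parallel free edges.

The *feeder* has a vertex $c(j,q)$ for each $0\le j\le\ell$ and each variable $q$. For each $1\le j\le\ell$ and each arc $e=(q,q')$, it has two more vertices and three bundles

$$c(j-1,q)\ \to\ g(j,e)\ \to\ h(j,e)\ \to\ c(j,q').$$

The *drain* is a copy of the feeder with all edges reversed. We write its vertices as $\bar c,\bar g,\bar h$.

For each switch $(u,u')\in C_j(e)$, add one edge $h(j,e)\to u$ and one edge $u'\to\bar h(j,e)$. Also add $m-|C_j(e)|$ parallel edges $h(j,e)\to\bar h(j,e)$. This gives $m$ edge disjoint *crossing paths* from $h(j,e)$ to $\bar h(j,e)$: one through each switch of $C_j(e)$, and the direct edges.

The *core* consists of the feeder, the test network, the drain and these connecting edges. Let $U$ be its vertex set. We define two kinds of supply vectors on $U$. Entries not mentioned are zero.

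- For a variable $q$, the vector $\sigma_q$ is $+L$ at $c(0,q)$, $-L$ at $\bar c(0,q)$, $+1$ at $a$, and $-1$ at $z$.
- For $i\in[N]$, call $(j,e)$ *blocked* if no walk of $\mathcal W_i$ has $e$ as its $j$th arc. For every blocked $(j,e)$, the vector $\tau_i$ is $+L$ at $g(j,e)$ and $\bar h(j,e)$, and $-L$ at $h(j,e)$ and $\bar g(j,e)$.

Each of these vectors sums to zero and has entries in $[-L,L]$.

Finally, add sources $s_1,\dots,s_N$ and sinks $t_1,\dots,t_N$. For every $v\in U$, add $L+\sigma_q(v)$ edges from $s_q$ to $v$, and $L-\tau_i(v)$ edges from $v$ to $t_i$. For each walk $(q_0,\dots,q_\ell)\in\mathcal W_i$, the pair $(s_{q_0},t_i)$ has requirement $r=L|U|$. Walks in one family have different first vertices, so each pair corresponds to one walk.

The resulting multigraph has polynomially many edges. It is acyclic, since edges between different parts respect the order: sources, feeder, test network, drain, sinks. Its number of vertices is

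$$n=O(N^{1+\alpha}\Delta\log N+ND)\le N^{1+3\alpha}. \tag{1}$$

**Lemma 7** *A set of edges containing all free edges meets the requirement of the pair of a walk if and only if it contains an open path for that walk.*

**Proof:** Let the walk be $(q_0,\dots,q_\ell)\in\mathcal W_i$, with arcs $e_1,\dots,e_\ell$. Delete the priced edges that were not bought, and give every remaining edge capacity one.

The out-degree of $s_{q_0}$ and the in-degree of $t_i$ both equal $r$. No path between them passes through another source or sink. So the requirement is met exactly when the core has a flow whose net outflow at each $v$ is $\sigma_{q_0}(v)+\tau_i(v)$.

Call the vertices $c(j,q_j)$, $g(j,e_j)$, $h(j,e_j)$ and their copies in the drain *active*. Define a flow $f$ on the free edges of the core as follows.

- For each blocked $(j,e)$, saturate the bundles $g(j,e)\to h(j,e)$ and $\bar h(j,e)\to\bar g(j,e)$.
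- For each $1\le j\le\ell$, send $m$ units from $c(0,q_0)$ to $h(j,e_j)$ through active vertices. Continue along the $m$ crossing paths to $\bar h(j,e_j)$, and then through active vertices to $\bar c(0,q_0)$.

No bundle carries more than $\ell m=L$ units, and the switches carrying flow are exactly the closed ones. The flow $f$ has the required net outflow at every vertex except $a$ and $z$, where it has net outflow zero. The requirement is therefore met exactly when the residual graph of $f$ has a path from $a$ to $z$. An open path carries no flow, so it is such a path.

For the converse, let $X$ consist of the active vertices of the feeder, the vertices $g(j,e)$ with $(j,e)$ blocked, and the tails of closed switches. We claim that no residual edge leaves $X$. Every edge that carries flow into a vertex of $X$ starts in $X$, so no reverse edge leaves $X$. For forward edges there are five cases.

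1. The edges out of $c(j-1,q_{j-1})$ lead to vertices $g(j,e)$ where $e$ starts at $q_{j-1}$. No other walk of $\mathcal W_i$ is at $q_{j-1}$ in position $j-1$. So either $e=e_j$ or $(j,e)$ is blocked, and in both cases $g(j,e)\in X$. The vertex $c(\ell,q_\ell)$ has no outgoing edges.
2. The edges out of $g(j,e_j)$ lead to $h(j,e_j)\in X$.
3. The edges out of $h(j,e_j)$ either lead to $c(j,q_j)\in X$, or begin a crossing path and are saturated.
4. The edges out of a blocked $g(j,e)$ are saturated.
5. The only edge out of the tail of a closed switch is that switch, which is saturated.

Let $\bar X$ consist of the active vertices of the drain, the vertices $\bar g(j,e)$ with $(j,e)$ blocked, and the heads of closed switches. The same argument with all directions reversed shows that no residual edge enters $\bar X$.

Since $z\notin X$ and $a\notin\bar X$, a residual path from $a$ to $z$ avoids $X\cup\bar X$. Every edge carrying flow has an end in $X\cup\bar X$, so the path uses only forward edges. No forward edge goes from the test network to the feeder, and none leaves the drain within the core. The path thus stays in the test network. It avoids the closed switches, so it is an open path. ■

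The flow $f$ also shows that the free edges alone give every pair $r-1$ disjoint paths. To see this, extend $f$ by all edges at $s_{q_0}$ and $t_i$, except for one edge $s_{q_0}\to a$ and one edge $z\to t_i$.

### 4.4 The lower bounds

By Lemmas 6 and 7, the constructed instance has the following two properties.

(a) If the 2-CSP has a satisfying assignment $y^*$, then the edges $[q,y^*_q]_j$ give a solution of cost $(\ell+1)N$.

(b) Given any solution, let $S$ be the set of all $(q,y)$ for which some $[q,y]_j$ is bought. Then $S$ supports all the walks, and $|S|$ is at most the cost. By Lemma 4, for the random 2-CSP every solution costs more than $N^{2-24\alpha}$ w.h.p.

**Theorem 2** *Assume Conjecture 2. For every fixed $\epsilon>0$, no polynomial time algorithm approximates the Directed Steiner network problem on $n$-vertex multigraphs within $n^{1-\epsilon}$. This holds even if the multigraph is acyclic, all costs are 0 or 1, all pairs have the same requirement $r$, and the free edges give every pair $r-1$ edge disjoint paths.*

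**Proof:** Suppose there is such an algorithm. If it is randomized, we repeat it so that it succeeds w.h.p. Choose $\alpha\le\epsilon/28$.

Given a 2-CSP, answer "planted" if it is not regular. Otherwise build the instance above and run the algorithm. Answer "planted" exactly when it returns a feasible solution of cost at most $N^{2-24\alpha}$.

A planted 2-CSP is satisfiable. If it is regular, then by (a) and (1) the algorithm returns a solution of cost at most

$$N^{(1+3\alpha)(1-28\alpha)}(\ell+1)N\ \le\ (\ell+1)N^{2-25\alpha}\ \le\ N^{2-24\alpha}.$$

A random 2-CSP is w.h.p. regular, and by (b) it w.h.p. has no solution this cheap. This contradicts Conjecture 2 with $\beta=\alpha+\alpha^2/4$. ■

**Theorem 3** *For every fixed $\epsilon>0$ and infinitely many $n$, there is an $n$-vertex multigraph instance on which the standard relaxation has integrality gap at least $n^{1-\epsilon}$.*

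**Proof:** Choose $\alpha\le\epsilon/28$. By (b) there is an instance, built from a regular 2-CSP, in which every solution costs more than $N^{2-24\alpha}$. Set $x_e=1$ on free edges and $x_e=4^\ell/N$ on priced edges. This costs $O(N)$.

Fix a walk. Choose $y_0$ uniformly, and choose each $y_j$ uniformly among the partners of $y_{j-1}$. A label has at most $2\Delta$ predecessors, and each passes on at most a fraction $2/\Delta$ of its probability. By induction, $\Pr[y_j=y]\le4^j/N$ for all $y$.

Averaging the corresponding open paths gives a unit flow from $a$ to $z$ that respects the capacities $x$. It uses no edge on which the flow $f$ of Lemma 7 is positive. Adding it to $f$, and using all edges at the source and the sink, gives the pair a flow of value $r$. So $x$ is feasible. The gap is $\Omega(N^{1-24\alpha})$, which is at least $n^{1-\epsilon}$ by (1). ■

## 5 Related Problems

**The Single Source Problem:** Here all pairs share one source $s$, as in the Directed Steiner tree problem. If we give each test its own terminal, we need neither the matchings nor the feeder and drain. The graph grows to $\Theta(N^2)$ vertices, but it is simple and Conjecture 1 suffices.

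**Theorem 4** *Assume Conjecture 1. For every fixed $\epsilon>0$, no polynomial time algorithm approximates the single source problem within $n^{1/2-\epsilon}$. This holds for simple acyclic digraphs with costs 0 and 1 and a common requirement that is part of the input. The paths may be required to be either edge disjoint or internally vertex disjoint.*

**Proof:** Choose $\alpha\le\epsilon/12$, and use Conjecture 1 with exponents $\alpha+\alpha^2/8$ and $\alpha$. The input $H$ is then $G(N^2,p)$ with $p=D\Delta/N^2$, possibly with $G(N,D/N)$ planted in it.

Create vertices $s,a,z$ and an edge $s\to a$. For each $w\in V(H)$ and $0\le j\le\ell$, create four vertices and the edges

$$w_j^1\to w_j^2\to w_j^3,\qquad s\to w_j^0\to w_j^2 .$$

Add $a\to w_0^1$ and $w_\ell^3\to z$ for all $w$. Add $u_{j-1}^3\to w_j^1$ whenever $1\le j\le\ell$ and $u,w$ are adjacent in $H$. The edges $w_j^1\to w_j^2$ cost 1, and all other edges are free.

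There are $N^2$ terminals. Each terminal $t$ colors the vertices of $H$ independently. A vertex receives each color $j\in\{0,\dots,\ell\}$ with probability $\pi=20(\ln N)/D$, and otherwise stays uncolored. Call $(w,j)$ *open* for $t$ if $w$ has color $j$, and *closed* otherwise. Add the edge $z\to t$, an edge $w_j^0\to t$ for each open $(w,j)$, and an edge $w_j^3\to t$ for each closed $(w,j)$.

Every terminal has requirement $r=(\ell+1)N^2+1$. The graph is simple and acyclic, and $n=O(N^2)$.

We claim that, in either version, $t$ is satisfied exactly when $H$ has an $\ell$-path whose $j$th vertex $w$ has color $j$ and has $w_j^1\to w_j^2$ bought, for every $j$.

Such an $\ell$-path gives a path from $s$ to $t$ through $a$ and $z$. Add the paths $s,w_j^0,t$ for open $(w,j)$, and the paths $s,w_j^0,w_j^2,w_j^3,t$ for closed $(w,j)$. These are $r$ internally vertex disjoint paths.

Conversely, suppose there are $r$ edge disjoint paths. Delete $s\to w_j^0$ for every open $(w,j)$, and delete $w_j^2\to w_j^3$ for every closed $(w,j)$. Only $r-1$ edges are deleted, so a path from $s$ to $t$ survives. It can use no vertex $w_j^0$, and no vertex $w_j^3$ with $(w,j)$ closed. It therefore runs through $a$ and $z$ and gives the required $\ell$-path. This proves the claim.

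In the planted case, the planted graph has minimum degree at least $D/2$ w.h.p. A given planted vertex then lacks a planted neighbor of a given color with probability at most $(1-\pi)^{D/2}\le N^{-10}$. W.h.p. this happens for no terminal, vertex and color. Buying the priced edges of all planted vertices then satisfies every terminal, at cost $(\ell+1)N$.

In the random case, apply Lemma 3 with $B$ the complete graph. Every set $S$ of at most $N^{2-23\alpha}$ vertices is light. For one terminal, $S$ contains a correctly colored $\ell$-path with probability at most $(D^\ell/N)\pi^{\ell+1}\le1/4$. The probability that some such $S$ serves all the terminals is at most $2^{N^2}4^{-N^2}$. So w.h.p. there is no solution of cost at most $N^{2-23\alpha}$.

In the planted case an $n^{1/2-\epsilon}$-approximation returns a solution of cost $O(N^{2-24\alpha})$. It would therefore distinguish the two distributions. ■

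**Vertex Disjoint Variants:** In a directed graph, splitting each vertex into two, joined by one free edge, reduces vertex disjointness to edge disjointness. So Theorem 1 also gives the ratio $O(n)$ for directed vertex connectivity requirements.

Lando and Nutov [20] give an approximation preserving reduction from directed to *undirected* vertex connectivity network design that doubles the number of vertices. Under Conjecture 1, Theorem 4 therefore also excludes the ratio $n^{1/2-\epsilon}$ for the undirected problem with arbitrary pairwise vertex connectivity requirements.

## 6 Conclusions

For multigraphs with arbitrary requirements, the worst integrality gap of the standard relaxation has exponent 1. Under Conjecture 2, so does the best polynomial time approximation ratio. The main remaining question is whether this hardness can be based on $P\ne NP$, or at least on Conjecture 1.

Our feeder and drain depend on parallel edges. For simple graphs, for vertex connectivity and for a single source, we have only placed the exponent between $1/2$ and $1$, assuming Conjecture 1. Finally, the requirements in our instances are polynomially large, so the lower bounds say nothing about small requirements.
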